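# On the Error of Value Iteration in Negative Dynamic Programming with Bounded Optimal Return

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Strauch [12] discovered that, for negative rewards, the limit $u_\infty$ of the optimal $n$-stage returns may exceed the optimal return $v^*$ of the infinite problem. In his example an unavoidable loss can be postponed for any prescribed number of stages. Schäl [10] studied a model whose discount factor depends on states and actions, and obtained $u_\infty=v^*$ in two situations which look unrelated. In the first, the sets of admissible actions are compact and the transition law is continuous in the actions with respect to total variation. In the second, the expected product of the discount factors tends to zero uniformly (condition K). Both are conditions on the law of motion, that is, on the model without its reward. This suggests the question treated here. Given the law of motion, how large can $u_\infty-v^*$ become as the reward varies, and for which laws of motion is it always zero?

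We answer this for arbitrary Borel state and action spaces under two restrictions: the mean one-step discount factor is at most 1, and $v^*$ is bounded. Over all negative rewards with $\|v^*\|\le1$, the supremum of $u_\infty(s)-v^*(s)$ equals a probability $\Lambda(s)$ defined by the law of motion alone (Theorem 4.1). Roughly, $\Lambda(s)$ is the largest probability with which the system can be brought, in a bounded number of steps, into sets that shrink to the empty set, and be held there for arbitrarily long times. The whole path must run inside a set which can be left for good. It follows that value iteration can fail only if the law of motion contains a probabilistic version of Strauch's example, and that it then does fail for some reward (Theorem 7.1). No compactness or continuity is assumed. If the law of motion is continuous in the sense of [10], so are the rewards we construct.

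The earlier results known to us are of three other kinds.

- Sufficient conditions for $u_\infty=v^*$ rest on compactness ([2, 4, 10, 11]), on a comparison of $v^*$ with the $n$-stage returns (Whittle [13]), or on stability of the operators of the individual plans (Peng, Stachurski and Yang [8]).
- For one fixed reward, equality holds if and only if $u_\infty$ solves the optimality equation ([10], Corollary 6.5; [2]). This criterion presupposes knowledge of $u_\infty$.
- The iteration can be repaired by continuing it transfinitely (Maitra and Sudderth [5]) or by changing the initial function (Yu and Bertsekas [15], Yu [14]).

Our upper bound uses the subsequence splitting lemma of Kadec, Pełczyński and Rosenthal. The lower bound uses an unbounded Lyapunov function, an idea taken from the converse theorems of Mertens, Samuel-Cahn and Zamir [7] and of Majumdar and Sathiyanarayana [6], and a supermartingale argument of Robbins and Siegmund [9].

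## 2. The Decision Model

The model consists of the following objects, as in [10].

(i) The state space $S$ and the action space $A$ are standard Borel spaces.

(ii) The Borel set $D\subset S\times A$ contains the graph of a Borel map. Its section $D_s$ is the set of actions admissible in $s$.

(iii) $q$ is a transition probability from $D$ to $S$, and the discount factor $\beta\ge0$ is a Borel function on $D\times S$.

(iv) $\bar r$ is a Borel function on $D$, the expected reward of one stage. It is called *negative* if $\bar r\le0$.

The returns depend on $q$ and $\beta$ only through
$$m(s,a,C)=\int_C\beta(s,a,t)\,q(s,a,dt).$$
We call $(S,A,D,m)$ the *law of motion*. Unless the contrary is stated, we make

**Assumption M.** $m(s,a,S)\le1$ for $(s,a)\in D$.

The missing mass is sent to an absorbing state $\partial\notin S$ without reward, and every function on $S$ is given the value 0 at $\partial$. A plan $\pi$ and an initial state $s$, or an initial distribution $p$, then determine the law $P^\pi_s$, or $P^\pi_p$, of a process $x_0,a_0,x_1,a_1,\dots$. We write $\|\cdot\|$ for the supremum norm of functions and the total variation norm of measures, and
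$$\tilde Lu(s,a)=\int u(t)\,m(s,a,dt),\qquad \tilde Uu(s)=\sup_{a\in D_s}\tilde Lu(s,a).$$

Plans may be randomized, history-dependent and universally measurable. For a fixed initial distribution each such plan has the same law as a Borel plan, so this convention changes none of the quantities defined below. A *selector* is a universally measurable map $f$ with $f(s)\in D_s$ for all $s$. We put $Q_f(s,\cdot)=m(s,f(s),\cdot)$.

For a negative reward we work with the cost $c=-\bar r$. With $c_i=c(x_i,a_i)$, let
$$J_n(s)=\inf_\pi E^\pi_s\sum_{i<n}c_i,\qquad J_\infty=\lim_nJ_n,\qquad J(s)=\inf_\pi E^\pi_s\sum_{i\ge0}c_i .$$
Then $J_n\uparrow J_\infty\le J$, and the functions of [10] are $u_n=-J_n$, $u_\infty=-J_\infty$ and $v^*=-J$. Let
$$Tu(s)=\inf_{a\in D_s}\,[c(s,a)+\tilde Lu(s,a)].$$

A function $u$ is *lower semianalytic* if all sets $\{u<y\}$ are analytic. We use the following facts from Bertsekas and Shreve [3], Chapters 7–9.

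**(F1)** $J_n$ and $J$ are lower semianalytic and $J=TJ$. If $u\ge0$ is lower semianalytic and $Tu\le u$, then $J\le u$.

**(F2)** If $u\ge0$ is lower semianalytic and $\varepsilon>0$, some selector attains $Tu$ within $\varepsilon$ in every state. For finite and for infinite horizon, some deterministic Markov plan is $\varepsilon$-optimal for all initial states.

We also use, without further mention, that given the history up to a stopping time, the remainder of a plan is again a plan.

## 3. Two Lemmas on Measures

Let $s_0\in S$ and let $\mathcal F$ be a countable set of selectors. Form a normalized mixture, with positive weights, of the countably many measures
$$\delta_{s_0}Q_{f_1}\cdots Q_{f_i},\qquad i\ge0,\quad f_1,\dots,f_i\in\mathcal F .$$
We call this probability $\mu$ a *reference measure* for $(s_0,\mathcal F)$. It satisfies $\mu\{s_0\}>0$ and $\mu Q_f\ll\mu$ for $f\in\mathcal F$. Hence a process started from $s_0$ or from $\mu$ almost surely avoids any given $\mu$-null set as long as only selectors from $\mathcal F$ are used. This remains true if the choice among them depends on the history.

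**Lemma 3.1.** *Let $\mu(C)=1$ and let $u$ be universally measurable. There is a Borel set $S_0\subset C$ with $\mu(S_0)=1$ on which $u$ and all $f\in\mathcal F$ are Borel, and such that $Q_f(s,S\setminus S_0)=0$ for $s\in S_0$, $f\in\mathcal F$.*

*Proof.* Choose a Borel set $C_0\subset C$ of measure 1 on which $u$ and all $f\in\mathcal F$ are Borel. Put
$$C_{i+1}=\{s\in C_i:\ Q_f(s,S\setminus C_i)=0\text{ for all }f\in\mathcal F\}.$$
These sets are Borel and have measure 1. Their intersection has the required properties.

The second lemma is the subsequence splitting lemma ([1], Section 5.2).

**Lemma 3.2.** *Let $\nu_n\ll\mu$ be measures of mass at most 1. There are an infinite set $I\subset\mathbb N$ and disjoint Borel sets $C_n$, $n\in I$, such that the functions $1_{S\setminus C_n}\,d\nu_n/d\mu$, $n\in I$, are uniformly integrable.*

## 4. The Function $\Lambda$

A Borel set $B\subset S$ is called *escapable* if for every initial distribution there is a plan under which $B$ is almost surely visited only finitely often. If the decision maker can stop in every state, or if $\tilde U^n1\to0$, then $S$ itself is escapable.

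A *vanishing system* consists of an escapable set $B$ and Borel sets $B\supset B_1\supset B_2\supset\cdots$ with empty intersection. For such a system and $k\ge0$, $n\ge1$, let
$$H_{k,n}=\{x_i\in B\text{ for }0\le i<k,\quad x_i\in B_n\text{ for }k\le i\le k+n\},$$
$$\varphi_{k,n}(s)=\sup_\pi P^\pi_s(H_{k,n}).$$
This is a problem with finite horizon. By backward induction, as in (F2), $\varphi_{k,n}$ is universally measurable and is attained within any $\varepsilon>0$, for all $s$, by a deterministic Markov plan. It vanishes outside $B$. Since $H_{k,n+1}\subset H_{k,n}\cap H_{k+1,n}$, we have monotone limits
$$\varphi_{k,n}\downarrow\varphi_k\quad(n\to\infty),\qquad \varphi_k\uparrow\varphi\quad(k\to\infty).$$
Here $\varphi_0=0$, because $\varphi_{0,n}\le1_{B_n}$. We define $\Lambda(s)$ as the supremum of $\varphi(s)$ over all vanishing systems.

**Theorem 4.1.** *Under Assumption M we have, for every $s\in S$,*
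$$\sup\{u_\infty(s)-v^*(s):\ \bar r\le0,\ \|v^*\|\le1\}=\Lambda(s).$$
*The supremum does not change if it is restricted to rewards with*
$$-1\le\bar r\le0,\qquad|\bar r(t,a)-\bar r(t,a')|\le\|m(t,a,\cdot)-m(t,a',\cdot)\|\quad(t\in S;\ a,a'\in D_t).\tag{4.1}$$

By homogeneity, every negative reward with bounded $v^*$ therefore satisfies
$$0\le u_\infty-v^*\le\|v^*\|\,\Lambda,\tag{4.2}$$
and the factor $\Lambda(s)$ cannot be improved in any state of any such model. The theorem is the combination of Theorems 5.1 and 6.3 below.

## 5. The Upper Bound

Under nearly optimal $n$-stage plans, the distributions of the states split into a uniformly integrable part and a part carried by vanishing sets. We show that only the mass which remains in the second part can contribute to the error.

**Theorem 5.1.** *If $c\ge0$ and $J\le1$, then $J-J_\infty\le\Lambda$.*

*Proof.* Fix $s_0\in S$ and $\eta>0$. Let $\pi_n$ be a deterministic Markov plan whose $n$-stage cost is at most $J_n+1/n$ in every state, and write $P^n$, $E^n$ for $P^{\pi_n}$, $E^{\pi_n}$. Let $\mathcal F$ consist of the components of these plans, and let $\mu$ be a reference measure for $(s_0,\mathcal F)$.

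(a) *Choice of a vanishing system.* Let $B$ be a Borel subset of $\{J>\eta\}$ with the same $\mu$-measure. Under a plan of cost at most $J+1$ we have, for every initial distribution,
$$\eta\,P(x_i\in B\text{ for some }i\ge N)\le E\sum_{i\ge N}c_i\to0\qquad(N\to\infty).$$
So $B$ is escapable. Apply Lemma 3.2 to the measures $\nu_n=\sum_{i\ge1}2^{-i}P^n_\mu(x_i\in\cdot)$ on $S$, and put
$$B_n=B\cap\bigcup_{j\in I,\ j\ge n}C_j .$$
As the $C_j$ are disjoint, this is a vanishing system. The functions $\varphi_{k,n},\varphi_k,\varphi$ below refer to it.

Under $\pi_n$, let $\tau$ be the first $i\ge1$ with $x_i\notin B_n$. Keeping the sets $B_n$, we thin out $I$ so that
$$b_l=\lim_{n\in I}P^n_\mu(\tau>l)$$
exists for every $l$. If $n\in I$ and $x_\tau\in B$, then $x_\tau\notin C_n$. Hence, for fixed $l$ and universally measurable functions $1\ge y_j\downarrow0$, uniform integrability gives
$$\sup_{n\in I}E^n_\mu\big[(1_By_j)(x_\tau);\ \tau\le l\big]\le2^l\sup_{n\in I}\int_{S\setminus C_n}y_j\,d\nu_n\to0\qquad(j\to\infty).\tag{5.1}$$

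(b) *An inequality for several stages.* Put $w=\min(J,\ J_\infty+\eta+\varphi)$. For $n\in I$ and $1\le l\le n$ let
$$G_{n,l}(s)=E^n_s\Big[\sum_{i<\tau\wedge l}c_i+w(x_{\tau\wedge l})\Big],\qquad G=\inf_{n,l}G_{n,l}.$$
We claim that
$$G\le J_\infty+\eta+\varphi\qquad\mu\text{-a.e. on }B.\tag{5.2}$$

At least $n-l$ stages remain at time $\tau\wedge l$. The choice of $\pi_n$ therefore gives
$$E^n_s\Big[\sum_{i<\tau\wedge l}c_i+J_{n-l}(x_{\tau\wedge l})\Big]\le J_\infty(s)+\frac1n .$$
The difference $w-J_{n-l}$ is at most 1 everywhere. It is at most $\eta+\varphi+1_B(J_\infty-J_{n-l})$ almost everywhere, since $w\le\eta$ almost everywhere outside $B$. Thus, for $\mu$-almost all $s$,
$$G_{n,l}(s)\le J_\infty(s)+\eta+\frac1n+P^n_s(\tau>l)+E^n_s\big[(\varphi+1_B(J_\infty-J_{n-l}))(x_\tau);\ \tau\le l\big].\tag{5.3}$$

Now let $s\in B$, $k\ge l$ and $N\le n$. Follow $\pi_n$, but if $\tau\le l$, change at time $\tau$ to a plan which nearly attains $\varphi_{k-\tau,N}$. The event $H_{k,N}$ occurs whenever $\tau>k+N$, and for $\tau\le l$ we have $\varphi_{k-\tau,N}\ge\varphi_{k-l}$. Hence
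$$\varphi_{k,N}(s)\ge P^n_s(\tau>k+N)+E^n_s[\varphi_{k-l}(x_\tau);\ \tau\le l].\tag{5.4}$$

From (5.3), (5.4) and $\varphi\ge\varphi_k$ we obtain, for almost all $s\in B$,
$$\begin{aligned}(G-J_\infty-\eta-\varphi)^+(s)\le{}&\frac1n+P^n_s(l<\tau\le k+N)+(\varphi_{k,N}-\varphi_k)(s)\\&+E^n_s\big[(\varphi-\varphi_{k-l}+1_B(J_\infty-J_{n-l}))(x_\tau);\ \tau\le l\big].\end{aligned}$$
All terms on the right are non-negative on $S$. Integrate and let $n\to\infty$ in $I$. The term containing $J_\infty-J_{n-l}$ disappears by (5.1), and so
$$\begin{aligned}\int_B(G-J_\infty-\eta-\varphi)^+d\mu\le{}&b_l-\inf_jb_j+\int(\varphi_{k,N}-\varphi_k)\,d\mu\\&+\sup_{n\in I}E^n_\mu[(\varphi-\varphi_{k-l})(x_\tau);\ \tau\le l].\end{aligned}$$
The integral on the right tends to 0 as $N\to\infty$. The last term then tends to 0 as $k\to\infty$, by (5.1) and because $\varphi$ vanishes outside $B$. Finally let $l\to\infty$. This proves (5.2).

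(c) *Construction of a plan.* Where $w<J$, we have $J>\eta$ and $w=J_\infty+\eta+\varphi$. So (5.2) gives $G\le w$ almost everywhere on $\{w<J\}$.

Let $\varepsilon>0$. Start in $s_0$ and proceed in blocks. Suppose the $j$-th block is to begin in state $s$. If $w(s)=J(s)$, switch for good to an $\varepsilon$-optimal plan. Otherwise take the first pair $(n,l)$, in a fixed enumeration, with $G_{n,l}(s)\le G(s)+\varepsilon2^{-j}$, and use $\pi_n$ for $\tau\wedge l$ steps.

Before the switch only selectors from $\mathcal F$ are used, so the exceptional null set is avoided. By induction on $j$, the expected cost of the first $j$ blocks, plus the expected value of $w$ at the state then reached, is at most $w(s_0)+\varepsilon$. Here the process is stopped at the switch if that comes earlier. After a switch in $s$, the further expected cost is at most $w(s)+\varepsilon$. Each block contains at least one step, and $c,w\ge0$. By monotone convergence the total expected cost is at most $w(s_0)+2\varepsilon$. Hence
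$$J(s_0)\le w(s_0)\le J_\infty(s_0)+\eta+\Lambda(s_0),$$
and $\eta$ was arbitrary.

## 6. The Lower Bound

In this section we fix a vanishing system, a state $s_0$, an integer $k\ge1$ and a number $\theta$ with $0<\theta<\varphi_k(s_0)$. In particular $s_0\in B$. We choose deterministic Markov plans $\pi_n$ with
$$P^{\pi_n}_{s_0}(H_{k,n})>\theta .\tag{6.1}$$
The cost to be constructed charges one unit for leaving $B$ for good. A small additional charge makes it infinitely expensive not to do so, but hardly affects suitably chosen $\pi_n$ for a long time.

**Lemma 6.1.** *There are a lower semianalytic function $R:S\to[0,\infty]$ and a non-increasing function $\delta:[0,\infty)\to(0,\infty)$ such that*

(a) *$R(x_i)<\infty$ almost surely under $P^{\pi_n}_{s_0}$, for all $i$ and $n$;*

(b) *$\inf_{B_n}R\to\infty$;*

(c) *$\inf_{a\in D_s}\tilde LR(s,a)\le R(s)-1_B(s)\,\delta(R(s))$ whenever $R(s)<\infty$.*

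*Proof.* Let $p$ be a probability on $S$ which dominates the laws, restricted to $S$, of all $x_i$ under all $P^{\pi_n}_{s_0}$. The function $z=1_B+\sum_n1_{B_n}$ is finite and vanishes outside $B$. Since $B$ is escapable, some plan started from $p$ makes $X=\sum_{i\ge0}z(x_i)$ finite almost surely. Choose integers $0<i_1<i_2<\cdots$ with $P(X\ge i_l)\le2^{-l}$ under this plan, and put
$$F(i)=1-2^{-i}+\#\{l:\ i_l\le i\},\qquad F(\infty)=\infty .$$
Then $F$ is strictly increasing and unbounded, $F(0)=0$, and $EF(X)<\infty$. Define
$$R(s)=\inf_\pi E^\pi_sF(X).$$
If the sum $y$ of the past values of $z$ is adjoined to the state, then $F(X)$ is the total of the one-stage costs $F(y+z(s))-F(y)$. So $R$ is lower semianalytic by (F1). It is finite $p$-almost everywhere, which gives (a), and $R\ge F(n)$ on $B_n$, which gives (b).

For (c), put
$$\delta(y)=\tfrac12\min\{F(i+1)-F(i):\ F(i)\le2y+2\},\qquad X'=\sum_{i\ge1}z(x_i).$$
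Let $0<\varepsilon\le1$ and take a plan with $E_sF(X)\le R(s)+\varepsilon$. With probability at least $1/2$ we have $F(X')\le2R(s)+2$. Moreover $X\ge X'+1_B(s)$. Therefore
$$\inf_a\tilde LR(s,a)\le E_sF(X')\le R(s)+\varepsilon-1_B(s)\,\delta(R(s)),$$
which proves (c).

We next pass to a model with countably many actions. By (F2) there are selectors $g_i$ with $Q_{g_i}R\le\inf_a\tilde LR+1/i$. In every component $f$ of every $\pi_n$, replace $f(s)$ by $g_1(s)$ at those $s$ where $Q_f(s,\{R=\infty\})>0$. By Lemma 6.1(a) this does not change $P^{\pi_n}_{s_0}$.

Let $\mathcal F$ consist of the modified components and the $g_i$. These selectors almost surely do not lead out of $\{R<\infty\}$, so this set carries a reference measure for $(s_0,\mathcal F)$. Lemma 3.1 yields a Borel set $S_0\ni s_0$, closed under all $Q_f$, on which $R$ is finite and Borel and all $f\in\mathcal F$ are Borel. The Borel model with state space $S_0$, action space $\mathcal F$ and kernels $Q_f$ will be called the *small model*. The $\pi_n$ are plans in it.

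Let $\sigma_n$ be the first $i$ such that either $i<k$ and $x_i\notin B$, or $i\ge k$ and $x_i\notin B_n$.

**Lemma 6.2.** *In the small model there are a Borel cost $\gamma$ with $0\le\gamma\le2$ and integers $n_j\ge j$ such that*

(a) *$\inf_f\gamma(s,f)=0$ for $s\in S_0$;*

(b) *for any initial state and any plan with $E\sum_i\gamma_i<\infty$, the set $B$ is almost surely visited only finitely often;*

(c) *for every $j$ and $n=n_j$,*
$$E^{\pi_n}_{s_0}\sum_{i<\sigma_n\wedge(k+j)}\gamma_i\le2k+2 .$$

*Proof.* We choose numbers $1=M_1<M_2<\cdots$ with $M_j\ge j$ and write $\psi_j=\min(1,R/M_j)$. Given $M_j$, take $n_j\ge j$ such that $R\ge M_j$ on $B_{n_j}$. Then, by dominated convergence, take $M_{j+1}$ so large that
$$\sum_{i=1}^{k+j}E^{\pi_{n_j}}_{s_0}\psi_{j+1}(x_i)\le1.\tag{6.2}$$
Define
$$\rho(\cdot,f)=\big(Q_fR-R+1_B\,\delta(R)\big)^+,\qquad \gamma(\cdot,f)=\sup_j\,(Q_f\psi_j-\psi_j)^++\frac{\min(1,\rho(\cdot,f))}{1+R}.$$

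(a) We have $Q_f\psi_j\le\min(1,Q_fR/M_j)\le\psi_j+\rho$. Hence $\gamma\le2\rho$, and $\rho(s,g_i)\le1/i$ by Lemma 6.1(c).

(b) Since $Q_f\psi_j\le\psi_j+\gamma$ for all $j$, optional stopping gives
$$P\big(R(x_i)\ge M_j\text{ for some }i\ge N\big)\le E\psi_j(x_N)+E\sum_{i\ge N}\gamma_i .$$
Letting first $j\to\infty$ and then $N\to\infty$, we find that $\sup_iR(x_i)<\infty$ almost surely. The second term of $\gamma$ now shows that $\sum_i\min(1,\rho_i)<\infty$ almost surely.

Let $\tau_N$ be the first $i\ge N$ with $\rho_N+\dots+\rho_i>1$. Almost surely, $\tau_N=\infty$ for some $N$. The event $\{i<\tau_N\}$ is determined once the action at time $i$ has been chosen. Summing the inequalities $Q_fR\le R-1_B\,\delta(R)+\rho$ over $N\le i<\tau_N$ therefore yields
$$E\Big[\sum_{N\le i<\tau_N}1_B(x_i)\,\delta(R(x_i))\ \Big|\ x_0,a_0,\dots,x_N\Big]\le R(x_N)+1<\infty .$$
So $\sum_i1_B(x_i)\,\delta(R(x_i))<\infty$ almost surely. Along almost every path $\delta(R(x_i))$ is bounded away from zero, and (b) follows.

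(c) The first $k$ stages contribute at most $2k$. At a stage $i$ with $k\le i<\sigma_{n_j}$ we have $R(x_i)\ge M_j\ge j$, so the second term of $\gamma$ is at most $1/j$. At such a stage $\psi_l(x_i)=1$ for $l\le j$, while $\psi_l\le\psi_{j+1}$ everywhere for $l>j$. So the first term of $\gamma$ is at most $Q_f\psi_{j+1}(x_i)$. The sum contains at most $j$ such stages, and (6.2) completes the proof.

**Theorem 6.3.** *For every $\varepsilon>0$ there is a Borel cost $c$ on $D$ such that $-c$ satisfies (4.1), $J\le1$, and*
$$J(s_0)=1,\qquad J_\infty(s_0)\le1-\theta+(2k+2)\varepsilon .$$

*Proof.* (a) *A cost in the small model.* Consider the auxiliary problem in which $\varepsilon\gamma$ is paid outside $B$, while in $B$ one unit is paid and the system passes to $\partial$. Let $V$ be its optimal cost. By (F1) and Lemma 6.2(a),
$$0\le V\le1,\qquad V=1\ \text{ on }B,\qquad V=\inf_f\,(\varepsilon\gamma+Q_fV)\ \text{ outside }B.$$
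Shrinking $S_0$ by Lemma 3.1, we may assume that $V$ is Borel. In the small model put
$$c'(\cdot,f)=\varepsilon\gamma(\cdot,f)+1_B\,(1-Q_fV)\ge0,$$
and let $T',J'_n,J'$ belong to this cost.

We have $T'V=V$, and hence $J'\le V$. Conversely, consider a plan with finite expected $c'$-cost from $s$. From $T'V=V$ we get
$$V(s)\le E_s\sum_{i<N}c'_i+E_sV(x_N).$$
By the definition of $V$ and Lemma 6.2(b),
$$E_sV(x_N)\le\varepsilon E_s\sum_{i\ge N}\gamma_i+P_s(x_i\in B\text{ for some }i\ge N)\to0 .$$
Thus $J'=V$.

(b) *The finite horizons.* Let $n=n_j$ and $\tau=\sigma_n\wedge(k+j)$, and use $\pi_n$ from $s_0$ up to time $\tau$. For $i<\tau$ we have $x_i\in B$, so that $1-Q_fV(x_i)=V(x_i)-Q_fV(x_i)$. These terms telescope in expectation, and Lemma 6.2(c) gives
$$E\sum_{i<\tau}c'_i\le(2k+2)\varepsilon+1-EV(x_\tau).$$
If $\sigma_n\le k+j$, the optimal cost of the remaining stages is at most $V(x_\tau)$. If $\sigma_n>k+j$, no stage remains and $V(x_\tau)=1$. By (6.1) and $n_j\ge j$,
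$$J'_{k+j}(s_0)\le(2k+2)\varepsilon+1-P(\sigma_n>k+j)\le1-\theta+(2k+2)\varepsilon .\tag{6.3}$$

(c) *Return to the given model.* Put $c(s,a)=0$ for $s\notin S_0$, and for $s\in S_0$ put
$$c(s,a)=\min\Big(1,\ \inf_{f\in\mathcal F}\big[c'(s,f)+\|m(s,a,\cdot)-Q_f(s,\cdot)\|\big]\Big).$$
This function is Borel, and $-c$ satisfies (4.1). Since $c(s,f(s))\le c'(s,f)$, we have $J_n\le J'_n$ on $S_0$. So (6.3) gives the bound for $J_\infty(s_0)$.

The function $u$ which equals $V$ on $S_0$ and 1 elsewhere satisfies $Tu\le u$. Hence $J\le1$ on $S$ and $J\le V$ on $S_0$. From $0\le J\le1$ we obtain, for $s\in S_0$,
$$\tilde LJ(s,a)+\|m(s,a,\cdot)-Q_f(s,\cdot)\|\ge Q_fJ(s).$$
Therefore $J=TJ\ge\min(1,T'J)$ on $S_0$. But $T'J\le T'V\le1$, so $T'J\le J$ on $S_0$. Now (F1), applied in the small model, gives $J\ge J'=V$ there. In particular $J(s_0)=1$, and the theorem is proved.

If $\Lambda(s_0)>0$, then $\theta$ can be taken arbitrarily close to $\Lambda(s_0)$, and afterwards $\varepsilon$ arbitrarily small. If $\Lambda(s_0)=0$, take $\bar r=0$. Together with Theorem 5.1 this proves Theorem 4.1.

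## 7. Convergence of Value Iteration

To decide whether $\Lambda$ vanishes identically, it is enough to consider $k=1$.

**Theorem 7.1.** *Under Assumption M the following statements are equivalent.*

(a) *$u_\infty=v^*$ for every negative reward with bounded $v^*$.*

(b) *$u_\infty=v^*$ for every reward satisfying (4.1) with bounded $v^*$.*

(c) *$\Lambda=0$.*

(d) *For every vanishing system and every $s\in B$,*
$$\sup_\pi P^\pi_s(x_1,\dots,x_n\in B_n)\to0\qquad(n\to\infty).$$

*Proof.* The first three statements are equivalent by Theorem 4.1. Statement (d) says that $\varphi_1=0$ for every vanishing system, so it follows from (c).

Assume (d) and fix a vanishing system. We show by induction that $\varphi_k=0$. Suppose that $\varphi_{k-1}=0$ but $\varphi_k(s)>2\eta>0$ for some $s$. Then $s\in B$, and the sets $Z_n=\{\varphi_{k-1,n}>\eta\}\subset B$ decrease to $\emptyset$. Choose plans $\pi_n$ with $P^{\pi_n}_s(H_{k,2n})>2\eta$.

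If a path in $H_{k,2n}$ is shifted by $j$ steps, where $1\le j\le n$, it lies in $H_{k-1,n}$. Conditioning at the first $j\ge1$ with $x_j\notin Z_n$, we get
$$P^{\pi_n}_s\big(H_{k,2n}\text{ and }x_j\notin Z_n\text{ for some }1\le j\le n\big)\le\eta .$$
Hence $P^{\pi_n}_s(x_1,\dots,x_n\in Z_n)>\eta$ for all $n$. Only countably many distributions are involved, so the $Z_n$ may be replaced by a decreasing sequence of Borel subsets without changing these probabilities. This contradicts (d).

**Corollary 7.2.** *The statements of Theorem 7.1 hold in each of the following cases.*

(a) *Every state $s$ has at least one of these two properties:*

1. *for some $l\ge1$, $\sup_\pi P^\pi_s(x_l\in C_n)\to0$ whenever Borel sets $C_n$ decrease to $\emptyset$;*
2. *$\tilde U^n1(s)\to0$.*

(b) *There are a probability $\nu$, an integer $l\ge1$ and $\alpha>0$ such that $P^\pi_s(x_1,\dots,x_l\in C)\le1-\alpha$ for all $s$, all $\pi$ and all Borel sets $C$ with $\nu(C)\le\alpha$.*

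*Proof.* In case (a), the probability in Theorem 7.1(d) is bounded by $\tilde U^n1(s)$, and for $n\ge l$ also by $P^\pi_s(x_l\in B_n)$. In case (b), it is at most $(1-\alpha)^{\lfloor n/l\rfloor}$ as soon as $\nu(B_n)\le\alpha$.

By Dini's theorem, property 1 holds with $l=1$ if $D_s$ is compact and $m(s,\cdot,C)$ is continuous for every Borel set $C$. Condition K states that $\|\tilde U^n1\|<1$ for some $n$, and under Assumption M it implies property 2. So the two situations of [10] are two ways of satisfying (d), and they may be mixed from state to state. Case (b) is a condition of Doeblin type, which involves neither compactness nor discounting.

The results extend to the rewards of both signs considered in [10]. The assumptions of that paper, in which $\beta$ is bounded, are as follows.

- *Assumption A.* The sets $D_s$ are compact, or they are closed and $A$ is locally compact. One countable set $A'$ has a dense intersection with every $D_s$.
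- *Assumption B.* $W_{1,+}$ is finite and $W_{n,+}\to0$ pointwise. Here $W_{n,+}$ is the supremum of the expected discounted sum of the positive parts of the rewards from the $n$-th stage on.
- *Assumption C.* $\bar r$ and $\beta$ are continuous in the action, and so is $q$ with respect to total variation.

The conditions on $q$ and $\beta$ make $m(s,\cdot,\cdot)$ continuous in total variation, so that rewards satisfying (4.1) are continuous in the action. Condition (d) therefore remains necessary within the class of [10].

**Corollary 7.3.** *Let Assumptions M, A, B and C hold, and let $W_{1,+}$ and $v^*$ be bounded. Then*
$$0\le u_\infty-v^*\le\|W_{1,+}-v^*\|\,\Lambda .$$
*If $\Lambda=0$, then $v^*$ is Borel and there is a Borel deterministic Markov $\varepsilon$-optimal plan for every $\varepsilon>0$. If in addition the supremum in the optimality equation is attained in every state, there is a Borel stationary optimal plan.*

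*Proof.* Let $W$ be the optimal return for the reward $\bar r^+$. It is Borel by [10], Theorem 6.3, and $v^*\le W\le W_{1,+}$. By the optimality equation for $W$, the reward $\bar r+\tilde LW-W$ is negative. Passing to this reward changes the $n$-stage return of a plan by $E^\pi_sW(x_n)-W(s)$, and
$$0\le E^\pi_sW(x_n)\le W_{n+1,+}(s)\to0$$
by [10], (6.3). So $u_\infty$ and $v^*$ are both changed by $-W$, and (4.2) gives the inequality.

If $\Lambda=0$, then $v^*=u_\infty$, which is Borel by [10], Theorem 6.1 and Lemma 6.2. The plans are now provided by Theorems 6.4(b) and 7.1 of [10].

Assumption M can be relaxed by a change of scale. Let $h$ be a Borel function with $0<h<\infty$ and $\tilde Uh\le h$. The kernel $m(s,a,dt)\,h(t)/h(s)$ satisfies Assumption M; let $\Lambda^h$ be its function $\Lambda$. Applied to $\bar r/h$, Theorem 4.1 shows that the supremum of $u_\infty-v^*$ over the negative rewards with $|v^*|\le h$ is $h\Lambda^h$. Under Assumptions A, C and condition K one may take the bounded function $h=\sum_{n\ge0}\tilde U^n1$. We make no assertion about laws of motion which admit no such $h$.

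## 8. Examples

**Example 8.1.** Let $S=A=\{0,1,2,\dots\}$ and $\beta=1$. The state is a stock, and 0 is absorbing. In state $s\ge1$ one unit is consumed and any amount $a$ may be ordered. The order arrives with probability $\alpha\in(0,1)$, so the next state is $s-1+a$ with probability $\alpha$ and $s-1$ otherwise. Then
$$\Lambda(s)=1-(1-\alpha)^s .$$

Indeed, no escapable set contains 0, and under every plan the state 0 is reached by time $s$ with probability at least $(1-\alpha)^s$. Conversely, $B=\{1,2,\dots\}$ is escapable by ordering nothing. Take $B_n=\{n,n+1,\dots\}$ and always order $2n+s$. Then $H_{s,n}$ occurs if one of the first $s$ orders arrives.

Thus $1-(1-\alpha)^s$ is the least upper bound for the error of value iteration in $s$, over all negative rewards with $\|v^*\|\le1$.

**Example 8.2.** Escapability cannot be omitted from the definition of $\Lambda$. Let $S=\{0,1,2,\dots\}$ and $\beta=1$. From $s\ge1$ the system moves to $s-1$, and from 0 it may be sent to any state. Starting from 0 it can be held in $\{n,n+1,\dots\}$ for $n$ steps, as in Strauch's example, and Corollary 7.2 does not apply.

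However, every plan returns to 0 infinitely often, so no escapable set contains 0. In the other states there is only one transition. Hence (d) holds, and $u_\infty=v^*$ for every negative reward with bounded $v^*$.

**Example 8.3.** Boundedness of $v^*$ cannot be replaced by finiteness. Let $\beta=1/2$, so that $\Lambda=0$. From a state $s_0$, action $n\in\mathbb N$ leads to a state $(n,n)$. From there the system moves through $(n,n-1),\dots,(n,0)$ to an absorbing state. The reward is $-2^{n+1}$ in $(n,0)$ and 0 elsewhere. Then $v^*$ is finite everywhere, but $v^*(s_0)=-1$ and $u_\infty(s_0)=0$.

## References

1. Albiac, F., Kalton, N.J.: Topics in Banach space theory. New York: Springer 2006.
2. Bertsekas, D.P.: Monotone mappings with application in dynamic programming. SIAM J. Control Optim. **15**, 438–464 (1977).
3. Bertsekas, D.P., Shreve, S.E.: Stochastic optimal control: the discrete time case. New York: Academic Press 1978.
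4. Feinberg, E.A., Kasyanov, P.O., Zadoianchuk, N.V.: Average cost Markov decision processes with weakly continuous transition probabilities. Math. Oper. Res. **37**, 591–607 (2012).
5. Maitra, A., Sudderth, W.: The optimal reward operator in negative dynamic programming. Math. Oper. Res. **17**, 921–931 (1992).
6. Majumdar, R., Sathiyanarayana, V.R.: Sound and complete proof rules for probabilistic termination. Proc. ACM Program. Lang. **9**, POPL (2025).
7. Mertens, J.-F., Samuel-Cahn, E., Zamir, S.: Necessary and sufficient conditions for recurrence and transience of Markov chains, in terms of inequalities. J. Appl. Probab. **15**, 848–851 (1978).
8. Peng, C., Stachurski, J., Yang, J.: Dynamic programming without contractivity. arXiv:2606.12777 (2026).
9. Robbins, H., Siegmund, D.: A convergence theorem for non negative almost supermartingales and some applications. In: Optimizing methods in statistics, ed. J.S. Rustagi, 233–257. New York: Academic Press 1971.
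10. Schäl, M.: On continuous dynamic programming with discrete time-parameter. Z. Wahrscheinlichkeitstheorie verw. Geb. **21**, 279–288 (1972).
11. Schäl, M.: Conditions for optimality in dynamic programming and for the limit of $n$-stage optimal policies to be optimal. Z. Wahrscheinlichkeitstheorie verw. Geb. **32**, 179–196 (1975).
12. Strauch, R.E.: Negative dynamic programming. Ann. Math. Statist. **37**, 871–890 (1966).
13. Whittle, P.: A simple condition for regularity in negative programming. J. Appl. Probab. **16**, 305–318 (1979).
14. Yu, H.: On convergence of value iteration for a class of total cost Markov decision processes. SIAM J. Control Optim. **53**, 1982–2016 (2015).
15. Yu, H., Bertsekas, D.P.: A mixed value and policy iteration method for stochastic control with universally measurable policies. Math. Oper. Res. **40**, 926–968 (2015).
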